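# Convex Output-Feedback Controller Synthesis for Dissipativity and $H_2$ Performance from Input-Output Data above a Signal-to-Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic output-feedback synthesis for an unknown autoregressive system from a noisy input-output trajectory. The existing conditions require one quadratic certificate for all consistent plants, and they are linear matrix inequalities (LMIs) only after a scalar is fixed. We remove these limitations when the signal-to-noise ratio exceeds a threshold determined by the central model of the data and by the supply rate. Suppose that the weight on the performance output is positive definite, and that the control-to-performance and disturbance-to-measurement channels of the central model have no zeros on the unit circle. Then dissipativity synthesis with a common storage function is equivalent to a single LMI. Suppose that these channels also have full column and full row rank, respectively. Then dissipativity and $H_2$ synthesis *without* a common certificate, over linear time-invariant controllers of any order, reduce to convex problems. Each is solvable if and only if some member of a sequence of LMIs is feasible. In this regime a common storage function can lose an arbitrarily large factor in $H_\infty$ performance.

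## I. INTRODUCTION

We consider a discrete-time linear time-invariant (LTI) system in the autoregressive (AR) form

$$y(t)+\sum_{i=1}^lA_iy(t-i)=\sum_{i=0}^l\big(B_{ui}u(t-i)+B_{wi}w(t-i)\big)+B_{d0}d(t),\tag{1}$$

with output $y$, control input $u$, disturbance $w$ and noise $d$. Of the coefficients, only $B_{d0}$ is known. A trajectory of $(y,u,w)$ has been recorded under a known bound on $d$. The task is to find one controller that achieves (*a*) dissipativity or (*b*) an $H_2$ bound from $w$ to a performance output $z$, for every plant that explains the record.

The matrix S-lemma [2] gives exact LMI conditions for state-feedback synthesis with a common quadratic certificate. Related results for AR models without disturbance dynamics are in [3]–[5]. The closest work is that of Kristović, Jokić and Lazar [1], which extends their input-state results [6] to (1). Theorems IV.1 and IV.2 of [1] have two limitations. Their inequalities are bilinear, so a scalar must be found by a line search. They are also exact only for a certificate shared by all consistent plants, which the control problem does not ask for.

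Both limitations are familiar in robust output feedback. They are usually addressed by local iterations [7]–[9], by a global search over scalings [10], or by quasi-convex upper bounds [11]. Exact convex solutions are known for special structures, including full information [12], stabilization under rank-one uncertainty [13] and estimation [14].

We prove the following for multivariable plants, under a bound on the noise-to-signal ratio.

1. Under Assumption III.3, the dissipativity condition of [1, Thm. IV.1] is equivalent to **one LMI**, with no line search (Theorem IV.1). For a positive definite output weight, the assumption holds at small noise for every central plant without unit-circle zeros, including singular plants.
2. Under the regular form of that assumption, the dissipativity problem is solved exactly **without a common storage function** (Theorem IV.2).
3. For regular central plants and small noise, the $H_2$ problem is solved exactly **without a common Gramian** (Theorem IV.3).

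Section V shows that the second result can improve on [1] by an unbounded factor. It also shows that the convexity behind the first result can fail if the noise allowed by Assumption III.3 is enlarged by any fixed factor.

The main new step is a joint change of the multiplier and the Youla parameter. It extends the rescaling used in state-feedback synthesis. The passage to a finite LMI adapts the linearization used in robust filtering [14]. The second result is related to the use of closed-loop coordinates to convexify scalar loop-shaping bounds [15].

*Notation.* $\mathbb T$ is the unit circle. $RL_\infty$ denotes the real rational matrices without poles on $\mathbb T$, and $RH_\infty$ the proper stable ones. An FIR matrix is a real polynomial matrix in $\zeta^{-1}$. We write $M^*$ for the conjugate transpose, $\mathrm{He}\{M\}=M+M^*$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Blocks fixed by symmetry are marked $\star$.

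## II. PRELIMINARIES

### A. Dissipativity

Consider $\xi_+=\tilde A\xi+\tilde Bw$, $z=\tilde C\xi+\tilde Dw$, and the supply rate $-f$, where

$$f:=w^*Qw+2\,\mathrm{Re}\,w^*Sz+z^*Rz,\qquad R\succeq0 .$$

The system is stable and strictly dissipative if some $P\succ0$ satisfies

$$\xi_+^\top P\xi_+-\xi^\top P\xi+f<0\quad\text{for all }(\xi,w)\ne0.\tag{2}$$

The choice $f=|z|^2-\gamma^2|w|^2$ expresses $H_\infty$ performance $\gamma$.

We use the strict KYP lemma [16]. Let $\tilde A$ be stable and let $f$ be any real quadratic form in $(\xi,w)$. Then (2) has a symmetric solution if and only if the Hermitian extension of $f$ is negative at $((\zeta I-\tilde A)^{-1}\tilde Bw,w)$ for all $\zeta\in\mathbb T$ and complex $w\neq0$. If $f\ge0$ whenever $w=0$, every solution is positive definite.

### B. $H_2$ performance

Let $\langle T,T'\rangle:=\frac1{2\pi}\int_0^{2\pi}\mathrm{tr}(T^*T')(e^{j\omega})\,d\omega$ and $\|T\|_2^2:=\langle T,T\rangle$. In [1], the bound $\|T\|_2<\mu$ is certified by a matrix $P\succ0$ with

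$$P\succ\tilde AP\tilde A^\top+\tilde B\tilde B^\top,\qquad \mathrm{tr}(\tilde CP\tilde C^\top+\tilde D\tilde D^\top)<\mu^2.\tag{3}$$

### C. S-lemma and sums of squares

Let $f,g$ be real or Hermitian quadratic forms, with $g$ positive somewhere. If $f<0$ at all nonzero points where $g\ge0$, then $f+\lambda g$ is negative definite for some $\lambda>0$ [17].

**Theorem II.1** (Scherer and Hol [18]). *Let $\mathcal S=\{s:\kappa_i(s)\ge0\ \forall i\}$ for finitely many real polynomials $\kappa_i$, one of which is $c-|s|^2$. A symmetric polynomial matrix is positive definite on $\mathcal S$ if and only if it equals $\varepsilon I+F_0+\sum_i\kappa_iF_i$, where $\varepsilon>0$ and all $F_i$ are sums of squares of polynomial matrices.*

If the matrix is affine in finitely many unknowns, the restriction $\deg F_i\le2k$ gives an LMI. We call it the *relaxation of order $k$*. Our sets $\mathcal S$ are products of $\mathbb T$ and spectral-norm balls, which have the required description through principal minors. Complex quantities are split into real and imaginary parts. A nonvanishing denominator is removed by multiplying by its squared modulus.

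## III. PROBLEM DEFINITION

### A. The data and the consistent plants

Let $\chi(t)$ stack the previous $l$ values of $y$, $u$ and $w$, starting with $y(t-1)$. Collect the samples of $y,\chi,u,w,d$ as the columns of $Y,X,U,W,W_d$. Write $X=X_sX_d$, where the $\tilde n$ columns of $X_s$ are an orthonormal basis of $\mathrm{im}(X)$, and put $Z:=\mathrm{col}(X_d,U,W)$. The consistent plants are

$$\Sigma:=\{\Theta:\ Y=\Theta Z+B_{d0}W_d\text{ for some }W_d\text{ with }(I\ \ W_d)\Phi(I\ \ W_d)^\top\succeq0\}.$$

Throughout, we adopt the following assumptions of [1]: $\chi(t)$ always lies in $\mathrm{im}(X)$, $Z$ has full row rank, $B_{d0}$ has full column rank, $\Phi_{22}\prec0$, and $\Sigma\neq\emptyset$. By [1, Lemma III.6], $\Theta\in\Sigma$ if and only if $(I\ \ \Theta)H(I\ \ \Theta)^\top\succeq0$, where

$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{12}^\top&H_{22}\end{pmatrix}:=\begin{pmatrix}B_{d0}&Y\\0&-Z\end{pmatrix}\Phi\begin{pmatrix}B_{d0}&Y\\0&-Z\end{pmatrix}^{\!\top}.$$

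Let $\check\Theta:=-H_{12}H_{22}^{-1}$ and $G:=(-H_{22})^{-1/2}$. Factor $H_{11}-H_{12}H_{22}^{-1}H_{12}^\top=\Xi\Xi^\top$. Completing the square gives

$$\Sigma=\{\check\Theta+\Xi\Delta G:\Delta\in\mathbb B\},\qquad\mathbb B:=\{\Delta\text{ real}:\|\Delta\|\le1\}.\tag{4}$$

We call $\check\Theta$ the *central plant* and $\nu:=\|\Xi\|\|G\|$ the *noise-to-signal ratio*. For the bound $W_dW_d^\top\preceq\delta^2I$, the central plant is the least-squares estimate and $\nu\le\delta\|B_{d0}\|/\sigma_{\min}(Z)$. We assume $\Xi\ne0$, since otherwise the plant is known.

### B. The closed-loop system

The output $z$ is a known linear function of $(\chi,u,w)$. The controller measures a vector $y_c$ of entries of $\chi$, none of which is an entry of $w$. Put $x:=X_s^\top\chi$ and $\phi:=\mathrm{col}(x,u,w)$, so that $y=\Theta\phi$. By (4), the realization used in [1] becomes

$$\begin{gathered}x_+=Ax+B_1w+Bu+B_rr,\qquad z=C_1x+D_1w+Eu,\\ y_c=Cx,\qquad q=G\phi,\end{gathered}\tag{5}$$

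with $r=\Delta q$. Here $A,B_1,B$ belong to the central plant and $B_r=X_s^\top\mathrm{col}(\Xi,0)$.

Fix $F,L$ such that $A+BF$ and $A-LC$ are stable. If they do not exist, no controller stabilizes the central plant. Attach the observer

$$\hat x_+=A\hat x+Bu+Le,\qquad e=y_c-C\hat x,\qquad u=F\hat x+v.\tag{6}$$

Up to stable hidden modes, the LTI controllers that stabilize the central plant are exactly those given by $v=Ke$ with a Youla parameter $K\in RH_\infty$ [19].

The system (5), (6) with inputs $(w,v,r)$ is stable. Let $T_2$ be its transfer matrix from $v$ to $z$. The signal $e$ does not depend on $v$:

$$e=N_ww+N_rr,\qquad(N_w\ \ N_r):=C(\zeta I-A+LC)^{-1}(B_1\ \ B_r).$$

The central plant *has no unit-circle zeros* if $T_2$ and $N_w$ have constant rank on $\mathbb T$. It is *regular* if $T_2$ has full column rank and $N_w$ has full row rank on $\mathbb T$.

A *harmonic* at $\zeta\in\mathbb T$ is a complex vector $(w,v,r)$, together with the steady-state amplitudes of $\phi,q,z,e$ that it produces. It is a *closed-loop harmonic* if $v=K(\zeta)e$. On harmonics we use the Hermitian forms $f$ and

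$$g:=|q|^2-|r|^2 .$$

### C. The control problem

**Problem III.1.** Find a finite-order LTI controller $y_c\to u$ such that, for every $\Theta\in\Sigma$, the closed loop is stable and

- *a*) strictly dissipative, or
- *b*) of $H_2$ norm less than $\mu$ from $w$ to $z$.

The theorems of [1] decide whether this can be done with one $P$ in (2) or (3) for all of $\Sigma$.

**Lemma III.2.** *Let $K\in RH_\infty$.*

*i) $K$ solves Problem III.1a if and only if $f<0$ on every nonzero closed-loop harmonic with $r=\Delta q$ for some $\Delta\in\mathbb B$.*

*ii) It does so with a common $P$ if and only if, for some constant $\lambda>0$,*

$$f+\lambda g<0\quad\text{on all nonzero closed-loop harmonics}.\tag{7}$$

*Proof.* i) Necessity follows from the KYP lemma. For sufficiency, suppose that the closed loop for some $\Delta$ has an eigenvalue on $\mathbb T$. An eigenvector gives a closed-loop harmonic with $w=0$ and $r=\Delta q$. Here $r\ne0$, because the central loop is stable. But then $f=z^*Rz\ge0$, a contradiction. Since $\mathbb B$ is connected, all loops are stable, and the KYP lemma applies to each.

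ii) In closed loop, $q$ depends only on the state $\xi$ and on $w$. As $\Delta$ varies, $\Delta q$ fills the ball of radius $|q|$. Hence $P$ is common exactly when the left side of (2) is negative for all nonzero $(\xi,w,r)$ with $g\ge0$. Also, $g>0$ when $w\ne0$ and $r=0$. By the S-lemma, the condition is equivalent to (2) with input $(w,r)$ and form $f+\lambda g$. This form is nonnegative at zero input, so the KYP lemma gives the equivalence with (7). ∎

In particular, (7) with a frequency-dependent $\lambda(\zeta)>0$ is sufficient for Problem III.1a.

### D. Assumption on the noise level

**Assumption III.3.** There are idempotent matrices $\Pi_e,\Pi_v\in RH_\infty$, a matrix $\Gamma\in RL_\infty$ and a number $\beta\ge0$ such that

$$\Pi_eN_w=N_w,\qquad\Pi_eN_r=N_w\Gamma,\qquad T_2\Pi_v=T_2,\tag{8}$$

$$f\ge\beta g\quad\text{on all harmonics with }w=-\Gamma r,\ v=\Pi_vv.\tag{9}$$

The assumption holds *in regular form* if $\Pi_e=I$, $\Pi_v=I$, and (9) is strict on nonzero harmonics.

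The projection $\Pi_e$ keeps the measurements that $w$ can cause, and $I-\Pi_v$ selects controls that do not affect $z$. The assumption does not involve $K$. Given the matrices in (8), condition (9) is affine in $\beta$.

**Proposition III.4.**

*i) Let $R\succ0$ and let the central plant have no unit-circle zeros. There is $\nu_0>0$, depending only on the central plant and the supply rate, such that Assumption III.3 holds for $\nu<\nu_0$. If the central plant is regular, it then holds in regular form.*

*ii) Let $X$ have full row rank, $z(t)=\mathrm{col}(y(t-1),u(t))$ and $f=|z|^2-\gamma^2|w|^2$. Suppose that the central polynomial $\mathcal B_w:=\sum_iB_{wi}\zeta^{-i}$ satisfies $\mathcal B_w\mathcal B_w^*\succeq b^2I$ on $\mathbb T$, with $b>0$. Then Assumption III.3 holds in regular form whenever*

$$\nu<\frac{b}{\sqrt{(l+1)(1+\gamma^2)}}.$$

The proof, in Appendix A, constructs $\Pi_e,\Pi_v,\Gamma$ and $\beta$.

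## IV. CONTROLLER SYNTHESIS

Under Assumption III.3, describe harmonics by the coordinates $(\hat w,v,r)$, where $\hat w:=w+\Gamma r$. Let $\bar\Pi_e:=I-\Pi_e$ and $\bar\Pi_v:=I-\Pi_v$. Then

$$e=N_w\hat w+\bar\Pi_eN_rr,\qquad q=G_w\hat w+G_vv+G_rr,$$

with known $G_w,G_v,G_r\in RL_\infty$.

Let $M$ be the matrix of the form that sends $(\hat w,v,r)$ to the value of $f-\beta g$ at $(\hat w,\Pi_vv,r)$. Partition $M$ according to $\hat w$ and $\mathrm{col}(v,r)$. By (9), $M_{22}\succeq0$ on $\mathbb T$, so spectral factorization gives $M_{22}=\Psi^*\Psi$ with $\Psi\in RL_\infty$.

For unknowns $\tilde K\in RH_\infty$ and $\tau(\zeta)=\sum_{i=0}^k\tau_i\,\mathrm{Re}\,\zeta^i$, with real $\tau_i$, put

$$V:=\begin{pmatrix}\tilde KN_w&\tilde K\bar\Pi_eN_r\\0&\tau I\end{pmatrix}$$

and consider the following inequality on $\mathbb T$:

$$\begin{pmatrix}\mathrm{diag}(M_{11},-\tau I)+\mathrm{He}\{\mathrm{col}(M_{12},0)V\}&\star&\star&\star\\ \Psi V&-I&\star&\star\\ (G_w\ \ 0)+(G_v\ \ G_r)V&0&-\tau I&\star\\ \sqrt\beta\,(G_v\bar\Pi_v\ \ 0)V&0&0&-(1-\beta\tau)I\end{pmatrix}\prec0.\tag{10}$$

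Its left side is an affine function of $\tau_0,\dots,\tau_k$ plus a term $\mathrm{He}\{\mathcal U^*\tilde K\mathcal V\}$, where $\mathcal U$ and $\mathcal V=(N_w\ \ \bar\Pi_eN_r\ \ 0\ \ 0\ \ 0)$ are fixed. Lemma B.1 in the Appendix converts any such inequality, without loss, into the finite LMI (19). We denote the resulting LMI by $(\mathrm{CS}_k)$.

**Theorem IV.1.** *Let Assumption III.3 hold. The following statements are equivalent:*

*i) Some controller solves Problem III.1a with a common $P\succ0$.*

*ii) The LMI $(\mathrm{CS}_0)$ is feasible.*

*From a solution, a multiplier and a Youla parameter satisfying (7) are*

$$\lambda=\frac1\tau-\beta,\qquad K=\Big(\Pi_v+\frac{\bar\Pi_v}{1-\beta\tau}\Big)\tilde K\Big(\Pi_e+\frac{\bar\Pi_e}{\tau}\Big).\tag{11}$$

*The constants $\lambda>0$ for which (7) can be satisfied form an interval.*

*If $\Pi_e=I$ and $\Pi_v=I$, then $(\mathrm{CS}_k)$ is feasible for some $k$ if and only if some $K\in RH_\infty$ satisfies (7) with some function $\lambda:\mathbb T\to(0,\infty)$.*

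*Proof.* Step 1 changes the variables and Step 2 derives (10). Steps 3 and 4 treat constant and frequency-dependent multipliers.

*Step 1.* Put $\tau:=1/(\lambda+\beta)$ and $\sigma:=1-\beta\tau=\lambda\tau$. The range $\lambda>0$ corresponds to $\tau>0$, $\sigma>0$. Define

$$\tilde K:=(\Pi_v+\sigma\bar\Pi_v)K(\Pi_e+\tau\bar\Pi_e).$$

For constant $\tau$, this is a bijection of $RH_\infty$ with inverse (11). If both projections are identities, then $\tilde K=K$, also when $\tau$ depends on $\zeta$.

Parametrize the closed-loop harmonics by $(\hat w,\rho)$, where $r=\tau\rho$, and put $\tilde v:=(\Pi_v+\sigma\bar\Pi_v)v$. By (8),

$$e=(\Pi_e+\tau\bar\Pi_e)(N_w\hat w+\bar\Pi_eN_r\rho).$$

Hence $\mathrm{col}(\tilde v,r)=V\,\mathrm{col}(\hat w,\rho)$.

*Step 2.* We have $\Pi_v\tilde v=\Pi_vv$ and $\bar\Pi_v\tilde v=\sigma\bar\Pi_vv$. Thus $q=q'+q''/\sigma$, where

$$q':=G_w\hat w+G_v\Pi_v\tilde v+G_rr,\qquad q'':=G_v\bar\Pi_v\tilde v.$$

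Expanding, with $\lambda=\sigma/\tau$ and $\sigma+\beta\tau=1$, gives

$$\lambda|q|^2=-\beta|q'|^2+\frac{|q'+q''|^2}{\tau}+\frac{\beta|q''|^2}{\sigma},\qquad-\lambda|r|^2=\beta|r|^2-\tau|\rho|^2 .$$

Since $T_2\bar\Pi_v=0$, replacing $v$ by $\Pi_vv$ leaves $f$ unchanged and turns $q$ into $q'$. Therefore

$$f+\lambda g=\begin{pmatrix}\hat w\\\tilde v\\r\end{pmatrix}^{\!*}M\begin{pmatrix}\hat w\\\tilde v\\r\end{pmatrix}+\frac{|q'+q''|^2}{\tau}+\frac{\beta|q''|^2}{1-\beta\tau}-\tau|\rho|^2 .$$

As a form in $(\hat w,\rho)$, the right side is the Schur complement of (10) with respect to its last three diagonal blocks. So (10) is equivalent to (7) together with $\tau>0$ and $\sigma>0$.

*Step 3.* For $k=0$, Lemmas III.2 and B.1 now give the equivalence of i) and ii). The feasible values of $\tau$ form a projection of a convex set, and $\lambda$ is a continuous monotone function of $\tau$. Hence the feasible $\lambda$ form an interval.

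*Step 4.* Let both projections be identities. By Step 2, a solution of $(\mathrm{CS}_k)$ gives (7). Conversely, let $K$ satisfy (7) with some positive function. The admissible values of $\lambda$ at $\zeta$ form an interval, which is the same at $\bar\zeta$. Each such value remains admissible near $\zeta$. A partition of unity and symmetrization therefore give a continuous admissible $\lambda$ with $\lambda(\zeta)=\lambda(\bar\zeta)$. Approximate $1/(\lambda+\beta)$ uniformly by a cosine polynomial. The strict inequality (10) persists, so some $(\mathrm{CS}_k)$ is feasible. ∎

A scalar multiplier does not use the fact that $\Delta$ is real. To solve Problem III.1a exactly, let $\delta:=\det(I-\Delta G_r)$ and associate with $(\hat w,v)$ the harmonic with coordinates

$$\big(\delta\hat w,\ \delta v,\ \mathrm{adj}(I-\Delta G_r)\Delta(G_w\hat w+G_vv)\big).\tag{12}$$

This harmonic satisfies $r=\Delta q$. Let $J(\zeta,\Delta)$ be the matrix of $f$ on (12), partitioned according to $(\hat w,v)$. It is polynomial in $\Delta$, with coefficients in $RL_\infty$.

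**Theorem IV.2.** *Let Assumption III.3 hold in regular form. Then $K\in RH_\infty$ solves Problem III.1a if and only if*

$$\begin{pmatrix}J_{11}+\mathrm{He}\{J_{12}KN_w\}&\star\\J_{22}KN_w&-J_{22}\end{pmatrix}\prec0\quad\text{on }\mathbb T\times\mathbb B.\tag{13}$$

*In particular, the set of all solutions is convex. The following statements are equivalent:*

*i) Problem III.1a is solvable.*

*ii) For some $k$, the relaxation of order $k$ of (13) is feasible, with $K$ an unknown FIR matrix of degree at most $k$.*

*Proof.* *Step 1.* Let $K$ be a solution and fix $(\zeta,\Delta)$. If $\delta=0$, some $r\ne0$ satisfies $r=\Delta G_rr$. Then $(0,0,r)$ has $e=0$, so it is a closed-loop harmonic with $r=\Delta q$. The strict form of (9) gives $f>\beta g\ge0$, contradicting Lemma III.2. Thus $\delta\ne0$.

For $\hat w=0$ and $v\neq0$, the harmonic (12) is then nonzero, and again $f>\beta g\ge0$. Hence $J_{22}\succ0$. Moreover, the closed-loop harmonics with $r=\Delta q$ are exactly (12) with $v=KN_w\hat w$. Lemma III.2 yields

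$$\begin{pmatrix}I\\KN_w\end{pmatrix}^{\!*}J\begin{pmatrix}I\\KN_w\end{pmatrix}\prec0,\tag{14}$$

and a Schur complement gives (13).

*Step 2.* Conversely, (13) implies (14). If $\delta=0$, every harmonic (12) has first coordinate zero and $g\ge0$. Then (9) gives $J\succeq0$, contradicting (14). So $\delta\ne0$, and (14) is the condition of Lemma III.2 i).

*Step 3.* The FIR truncations of a solution converge uniformly on $\mathbb T$. Since $\mathbb T\times\mathbb B$ is compact, they eventually satisfy (13). Theorem II.1 gives the equivalence of i) and ii). ∎

For the $H_2$ problem, let the central plant be regular. Its closed loop is $T_1+T_2KT_3$ with $T_3=N_w$. Take inner-outer factorizations $T_2=T_{2i}T_{2o}$ and $T_3=T_{3o}T_{3i}$. By regularity, the outer factors are invertible in $RH_\infty$ [19].

Let $P_+$ retain the nonpositive powers of $\zeta$ in a Fourier series. Use $T_{2o}KT_{3o}+P_+(T_{2i}^*T_1T_{3i}^*)$ as the new Youla parameter, absorbing the fixed filters into (6). Keeping the same symbols, we obtain

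$$T_2^*T_2=I,\qquad T_3T_3^*=I,\qquad P_+(T_2^*T_1T_3^*)=0.\tag{15}$$

After closing $r=\Delta q$, write the map $(w,v)\mapsto(z,e)$ as $\left(\begin{smallmatrix}T_1^\Delta&T_2^\Delta\\T_3^\Delta&T_4^\Delta\end{smallmatrix}\right)$. The closed loop is

$$T^\Delta(K)=T_1^\Delta+T_2^\Delta K(I-T_4^\Delta K)^{-1}T_3^\Delta .$$

For a complex matrix $K_0$, let $\varphi_{\zeta,\Delta}(K_0):=\|T^\Delta(K_0)(\zeta)\|_F^2$, and let $d\varphi_{\zeta,\Delta}$ be its real differential. Consider

$$\begin{gathered}\begin{pmatrix}I&K(\zeta)\\\star&I\end{pmatrix}\succ0,\qquad\frac1{2\pi}\int_0^{2\pi}h(e^{j\omega},\Delta)\,d\omega<\mu^2,\\ \varphi_{\zeta,\Delta}(K_0)+d\varphi_{\zeta,\Delta}(K_0)[K(\zeta)-K_0]<h(\zeta,\Delta),\end{gathered}\tag{16}$$

for all $\zeta\in\mathbb T$, $\Delta\in\mathbb B$ and $\|K_0\|\le1$. These conditions are affine in the FIR matrix $K$ and in $h$, a real polynomial in $\mathrm{Re}\,\zeta$, $\mathrm{Im}\,\zeta$ and $\Delta$.

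**Theorem IV.3.** *Let the central plant be regular. There is $\nu_1>0$, depending only on the central plant, such that for $\nu<\nu_1$ and every $\mu>0$ the following statements are equivalent:*

*i) Problem III.1b is solvable.*

*ii) For some $k$, the relaxation of order $k$ of (16) is feasible, with $K$ and $h$ of degree at most $k$.*

*Every $K$ obtained in ii) solves the problem.*

*Proof.* Step 1 proves convexity on the unit ball of $H_\infty$. An $H_2$ bound does not confine $K$ to that ball, so Steps 2–4 show that no controller outside it does better. Step 5 derives the LMIs.

Let $\mathcal W$ be the algebra of Fourier series with real matrix coefficients $M_i$ and finite norm $\sum_i\|M_i\|$, and let $\mathcal W_+:=P_+\mathcal W$. Adjoints preserve this norm and $P_+$ does not increase it. All constants in $O(\cdot)$ depend only on the central plant, and $\nu$ is taken sufficiently small.

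*Step 1.* The uncertainty closes a loop around a fixed stable system through the gain $\Xi\Delta G$, whose norm is at most $\nu$. This loop is stable by the small-gain theorem. A Neumann series gives $T_i^\Delta=T_i+O(\nu)$ in $\mathcal W_+$, where $T_4=0$.

A parameter $K\in RH_\infty$ stabilizes the plant $\Delta$ exactly when $(I-T_4^\Delta K)^{-1}$ is stable. This holds whenever $\|K\|_\infty\le1$. By (15), $\varphi_{\zeta,0}(K_0)$ is $\|K_0\|_F^2$ plus an affine function. Hence the Hessian of $\varphi_{\zeta,\Delta}$ is $2I+O(\nu)$ on $\|K_0\|\le1$, and $\varphi_{\zeta,\Delta}$ is convex there.

*Step 2.* Let $\mathcal K$ be the set of FIR matrices with $\|K\|_\infty<1$, and put

$$\mu_*^2:=\inf_{K\in\mathcal K}\max_{\Delta\in\mathbb B}\|T^\Delta(K)\|_2^2 .$$

For a probability measure $\pi$ on $\mathbb B$, let $c_\pi(K):=\int\|T^\Delta(K)\|_2^2\,d\pi$. This function is convex and continuous in $K\in\mathcal K$. It is linear and continuous on the weak-$*$ compact set of measures. Sion's minimax theorem [20] therefore gives a measure $\pi$ with $c_\pi\ge\mu_*^2$ on $\mathcal K$. By uniform approximation, this also holds on the closed unit ball of $\mathcal W_+$.

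*Step 3.* On that ball define

$$\hat T_2^\Delta:=T_2^\Delta(I-KT_4^\Delta)^{-1},\qquad \hat T_i^\Delta:=(I-T_4^\Delta K)^{-1}T_i^\Delta\quad(i=3,4),$$

$$\Lambda^\Delta(K):=(\hat T_2^{\Delta})^*\,T^\Delta(K)\,(\hat T_3^{\Delta})^* .$$

By (15), $P_+\Lambda^0(K)=K$. The Neumann series show that $\Lambda^\Delta-\Lambda^0$ has norm and Lipschitz constant $O(\nu)$ on the ball. Thus $K\mapsto K-P_+\int\Lambda^\Delta(K)\,d\pi$ is a contraction of the ball into itself. Let $K_*$ be its fixed point. From now on, evaluate $\hat T_i^\Delta$ and $\Lambda^\Delta$ at $K_*$. Then

$$\int\langle\Lambda^\Delta,D\rangle\,d\pi(\Delta)=0\quad\text{for every }D\in\mathcal W_+.\tag{17}$$

*Step 4.* Let $K\in RH_\infty$ stabilize all plants, with no restriction on its norm. Put $D:=K-K_*$ and

$$D^\Delta:=D(I-\hat T_4^\Delta D)^{-1}=D(I-T_4^\Delta K)^{-1}(I-T_4^\Delta K_*)\in\mathcal W_+ .$$

The resolvent identity gives

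$$T^\Delta(K)-T^\Delta(K_*)=\hat T_2^\Delta D^\Delta\hat T_3^\Delta,\qquad D^\Delta-D^{\Delta'}=D^\Delta(\hat T_4^\Delta-\hat T_4^{\Delta'})D^{\Delta'}.$$

Apply (17) to each $D^{\Delta'}$. Since $\|\Lambda^\Delta\|_\infty=O(1)$ and $\|\hat T_4^\Delta\|_\infty=O(\nu)$,

$$\Big|\int\langle\Lambda^\Delta,D^\Delta\rangle\,d\pi\Big|=\Big|\iint\langle\Lambda^\Delta,D^\Delta-D^{\Delta'}\rangle\,d\pi\,d\pi\Big|\le O(\nu)\Big(\int\|D^\Delta\|_2\,d\pi\Big)^2 .$$

By (15) and Step 1, $\|\hat T_2^\Delta D^\Delta\hat T_3^\Delta\|_2^2\ge\frac12\|D^\Delta\|_2^2$. Expanding the square and using Jensen's inequality, we get

$$c_\pi(K)-c_\pi(K_*)\ge\big(\tfrac12-O(\nu)\big)\int\|D^\Delta\|_2^2\,d\pi\ge0 .$$

Consequently $\max_\Delta\|T^\Delta(K)\|_2^2\ge c_\pi(K)\ge c_\pi(K_*)\ge\mu_*^2$.

*Step 5.* If i) holds, Step 4 gives $\mu_*<\mu$, so some $K\in\mathcal K$ is a solution. Choose a polynomial $h$ that lies strictly above $\varphi_{\zeta,\Delta}(K(\zeta))$ and is uniformly close to it. Tangent planes lie below a convex function, so (16) holds. Its coefficients are rational with nonvanishing denominators, and Theorem II.1 gives ii).

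Conversely, (16) implies $K\in\mathcal K$, so $K$ stabilizes all plants. Setting $K_0=K(\zeta)$ and integrating gives $\|T^\Delta(K)\|_2<\mu$. ∎

**Remark IV.4.** The size of $(\mathrm{CS}_k)$ is polynomial in $k$, the plant dimensions and the degrees of $\Gamma,\Pi_e,\Pi_v$. For a fixed constant $\lambda$, (7) is a nominal quadratic performance problem, for which controller order $\tilde n$ suffices [21]. Thus $(\mathrm{CS}_0)$ decides exactly the condition of [1, Thm. IV.1] and supplies its multiplier.

In the $H_\infty$ case, Assumption III.3 at one level $\gamma$ implies it at all smaller levels, so $\gamma$ can be minimized by bisection. We give no a priori bound on $k$ and no closed formula for $\nu_1$.

## V. EXAMPLES

Both examples have scalar noise, $\Xi=B_{d0}$ and

$$|q|^2=\theta^2|q_0|^2+\eta^2|\phi|^2,\qquad\theta,\eta>0,$$

where $q_0$ is a linear function of $\phi$. Such sets arise from data as follows. Take a sufficiently exciting record of the stated model, with noise $W_d^0$. Choose $\Omega\succ0$ with $Z\Omega Z^\top=G^{-2}$. The noise bound $(W_d-W_d^0)\Omega(W_d-W_d^0)^\top\preceq I$ then gives (4).

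### A. The price of a common certificate

Let $0<\varepsilon\le\frac12$, $a=1-\varepsilon$, $0\le b\le\varepsilon$, and

$$y(t)=ay(t-1)+bu(t)+q_0(t)+r(t),\qquad q_0(t)=w(t)-aw(t-1).$$

Take $y_c(t)=y(t-1)$ and $z(t)=\mathrm{col}(y(t-1),u(t))$. The central plant is regular. For $H_\infty$ performance, set $\theta=\frac12$ and $\eta=\varepsilon^2/4$.

*The assumption holds.* Take $\Gamma=1/(1-a\zeta^{-1})$ and $\beta=4/\varepsilon^4$. If $w=-\Gamma r$, then $|q_0|=|r|$, $|y|\le|u|$ and $|w|\le|r|/\varepsilon$. Since $|\phi|^2=|y|^2+2|u|^2+2|w|^2$,

$$f-\beta g\ge\tfrac14|u|^2+\big(3\varepsilon^{-4}-(\gamma^2+\tfrac12)\varepsilon^{-2}\big)|r|^2 .$$

So Assumption III.3 holds in regular form for all $\gamma\le1/\varepsilon$.

*The level $\gamma=2$ is attained.* For $u=0$ and $g\ge0$,

$$|y-w|\le\tfrac12|w|+\tfrac\varepsilon4\big(|y|+\sqrt2|w|\big),$$

so $|y|\le1.92|w|$. By the S-lemma at each frequency, (7) holds with $\gamma=2$ and a frequency-dependent multiplier. Hence some $(\mathrm{CS}_k)$ is feasible at $\gamma=2$, and so is some relaxation in Theorem IV.2.

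*A common storage function requires $\gamma>1/(2\varepsilon)$.* Let any controller satisfy (7) with constant $\lambda$. At $\zeta=1$ and $(w,r)=(0,1)$ we have $\varepsilon y-bu=1$, so $\lambda>|z|^2\ge1/(2\varepsilon^2)$. At $\zeta=-1$ and $(w,r)=(1,0)$ we obtain

$$\gamma^2>\lambda(1+a)^2/4>9/(32\varepsilon^2).$$

Thus every bound certified by [1, Thm. IV.1] exceeds ours by a factor greater than $1/(4\varepsilon)$.

*The $H_2$ improvement is strict.* Take $b=0$ and let $\theta,\eta$ be free. The plants $r=\pm\theta q_0$ both belong to $\Sigma$. By induction, a common $P$ in (3) bounds the state covariance from rest under unit white noise, even if these two plants alternate in time. Under alternation, the coefficients of $w(t),w(t-1),\dots$ in $y(t)$ at even times are $1+\theta$ and $2\theta(-a)^i$, $i\ge1$, for every controller. So (3) requires

$$\mu^2\ge(1+\theta)^2+\frac{4\theta^2a^2}{1-a^2}.$$

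In contrast, $u=0$ achieves the level $1+\theta+O(\eta)$ on all of $\Sigma$. Choosing first $\theta$ and then $\eta$ small, Theorem IV.3 applies and certifies a level that [1, Thm. IV.2] cannot.

### B. Sharpness of the assumption

Let $l=2$, $y_1=w+r$, $y_2=w-r$ and $y_c(t)=\mathrm{col}(y_1(t-1),y_2(t-2))$. Put

$$z(t)=u_1(t)+u_2(t-1)+y_2(t-2),\qquad q_0(t)=u_1(t)-u_2(t-1)-y_2(t-2).$$

Consider $H_\infty$ performance $\gamma$, take $F=0$ and $L=0$, and let $\eta$ be small.

*If $\theta(4+\gamma)<1$, Assumption III.3 holds.* Choose

$$\Pi_e=\begin{pmatrix}1&0\\\zeta^{-1}&0\end{pmatrix},\quad\Pi_v=\begin{pmatrix}1&\zeta^{-1}\\0&0\end{pmatrix},\quad\Gamma=1,\quad\beta=\gamma(4+\gamma).$$

These satisfy (8). For $w=-r$ and $u_2=0$ we have $q_0=z+4\zeta^{-2}r$. The Cauchy–Schwarz inequality gives

$$f-\beta g\ge\big(1-\theta^2(4+\gamma)^2\big)\big(|z|^2+4\gamma|r|^2\big)-\beta\eta^2|\phi|^2 .$$

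On these harmonics $|\phi|$ is bounded by a multiple of $|z|+|r|$, so (9) holds for small $\eta$.

*If $\theta(4-\gamma)\ge1$, the set of feasible multipliers is disconnected.* Consider the two controllers

$$u_1(t)=\pm y_2(t-2)-y_1(t-2),\qquad u_2(t)=\mp y_1(t-1).$$

They give $(z,q_0)=(-4r(t-2),0)$ and $(z,q_0)=(0,-4w(t-2))$. For small $\eta$, they satisfy (7) with $\lambda=17$ and $\lambda=\gamma^2/(17\theta^2)$, respectively.

For any controller, the impulse $(w,r)=(1,-1)$ at time $0$ is invisible in $y_c$ before time $2$. Hence $z(2)-q_0(2)=4$. By Parseval's identity, (7) requires

$$16<(\gamma^2+\lambda)\Big(1+\frac1{\lambda\theta^2}\Big).$$

At $\lambda=\gamma/\theta$ the right side equals $(\gamma+1/\theta)^2\le16$. This infeasible value lies between the two feasible ones, because $\gamma/\theta\le4$.

The ratio of the two thresholds on $\theta$ tends to $1$ as $\gamma\to0$. So, for every $c>1$, there are data that satisfy Assumption III.3 but lose the interval property of Theorem IV.1 when the noise radius is multiplied by $c$.

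Finally, take $\gamma=\theta=1/5$. Assumption III.3 holds, and both controllers solve Problem III.1a for small $\eta$. Their average has gain $4\theta>\gamma$ on the plant $r=\theta q_0$. The convexity in Theorem IV.2 therefore does not follow from Assumption III.3 without its regular form.

## VI. CONCLUSIONS

Under Assumption III.3, the line search in data-driven dissipativity synthesis can be replaced by one LMI without loss. For regular central plants at sufficiently small noise, the common certificate can be removed as well, both for dissipativity with $R\succ0$ and for $H_2$ performance. At larger noise levels the conditions of [1] remain applicable, but their feasible multipliers need not form an interval. We do not solve Problem III.1 exactly at those noise levels, or for general singular plants.

## APPENDIX

### A. Proof of Proposition III.4

i) Take Smith forms over $RH_\infty$ [19],

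$$N_w=U_1\,\mathrm{diag}(D_e,0)\,U_2,\qquad T_2=U_3\,\mathrm{diag}(D_v,0)\,U_4,$$

where the $U_i$ are invertible in $RH_\infty$. By the constant-rank hypothesis, the square blocks $D_e,D_v$ are invertible on $\mathbb T$. Then (8) holds with

$$\Pi_e=U_1\mathrm{diag}(I,0)U_1^{-1},\qquad\Pi_v=U_4^{-1}\mathrm{diag}(I,0)U_4,$$

$$\Gamma=U_2^{-1}\mathrm{diag}(D_e^{-1},0)U_1^{-1}N_r .$$

For a regular plant, both projections are identities.

The signal $r$ enters (5) only through $\Xi r$. On the harmonics in (9), we therefore have $w=O(|\Xi r|)$ and $z=T_2v+O(|\Xi r|)$. Also, $T_2$ is injective on $\mathrm{im}\,\Pi_v$, uniformly on $\mathbb T$. Since $R\succ0$,

$$f\ge c_1|v|^2-c_2|\Xi r|^2,\qquad|\phi|^2\le c_3(|v|^2+|\Xi r|^2),$$

with positive constants independent of $\Xi$ and $G$. For $\beta=c_1/(2c_3\|G\|^2)$,

$$f-\beta g\ge\tfrac{c_1}2|v|^2+\big(\beta-(c_2+\tfrac{c_1}2)\|\Xi\|^2\big)|r|^2 .$$

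The right side is positive definite when $\nu^2<\nu_0^2:=c_1/(c_3(c_1+2c_2))$.

ii) Take $\Gamma=\mathcal B_w^*(\mathcal B_w\mathcal B_w^*)^{-1}\Xi$. The amplitudes $y=0$, $u=0$, $w=-\Gamma r$ solve (5) with $Cx=0$. Hence $N_r=N_w\Gamma$.

Every harmonic has $|\phi|^2\le(l+1)(|z|^2+|w|^2)$. If $w=-\Gamma r$, then also $|w|\le\|\Xi\||r|/b$. Put $c:=(l+1)\|G\|^2$. The bound on $\nu$ allows a choice of $\beta$ with $(1+\gamma^2)\|\Xi\|^2/b^2<\beta<1/c$. Then

$$f-\beta g\ge(1-\beta c)|z|^2+\big(\beta-(1+\gamma^2)\|\Xi\|^2/b^2\big)|r|^2 .$$

The right side vanishes only if $z=0$ and $r=0$. In that case $\phi=0$, and the harmonic is zero. ∎

### B. From a frequency-domain inequality to one LMI

Let $\mathcal L_0,\dots,\mathcal L_n,\mathcal U,\mathcal V\in RL_\infty$, with the $\mathcal L_i$ Hermitian on $\mathbb T$. Consider

$$\mathcal L_0+\sum_{i=1}^n\vartheta_i\mathcal L_i+\mathrm{He}\{\mathcal U^*K\mathcal V\}\prec0\quad\text{on }\mathbb T.\tag{18}$$

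Choose a scalar $\psi\in RH_\infty$ with $|\psi|=1$ on $\mathbb T$ whose zeros cancel all poles of these matrices outside the unit disk, including at infinity. Take a stable realization of $\psi\,\mathrm{col}(I,\mathcal L_0,\dots,\mathcal L_n,\mathcal U,\mathcal V)$. Denote its state, input and outputs by $s$, $a$ and $(o,o_0,\dots,o_n,o_U,o_V)$. The next state $s_+$ and all outputs are known linear functions of $(s,a)$.

Write $|s|_P^2:=s^\top Ps$ for symmetric $P$. With $\hat s,\iota$ of the same dimension as $s$, require

$$\begin{aligned}&|s_+|_{P_1}^2-|s|_{P_1}^2-|s-\hat s|_{P_2}^2+2\iota^\top(P_2s_+-\hat A_K\hat s-\hat B_Ko_V)-|\iota|_{P_2}^2\\&\qquad+o^\top\Big(o_0+\sum_i\vartheta_io_i\Big)+2o_U^\top(C_K\hat s+D_Ko_V)<0\end{aligned}\tag{19}$$

for all $(s,\hat s,a,\iota)\ne0$. This is one LMI in $\vartheta$, symmetric $P_1,P_2$, and $\hat A_K,\hat B_K,C_K,D_K$.

**Lemma B.1.** *For each real $\vartheta$, some $K\in RH_\infty$ satisfies (18) if and only if (19) is feasible. One such $K$ has the realization $(P_2^{-1}\hat A_K,\,P_2^{-1}\hat B_K,\,C_K,\,D_K)$.*

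*Proof.* Suppose that (19) holds. Its $\iota$-block gives $P_2\succ0$. Let $\hat s_+$ be the next state of the stated realization, driven by $o_V$. Maximizing over $\iota$ replaces the terms containing $\iota$ by $|s_+-\hat s_+|^2_{P_2}$. So (19) is a strict dissipation inequality with storage $|s|^2_{P_1}+|s-\hat s|_{P_2}^2$. Setting $s=0$ and $a=0$ shows that $K$ is stable. Since $|\psi|=1$, the KYP lemma gives (18).

Conversely, let $K$ satisfy (18). Choose a stable realization $(A_0,B_0,C_0,D_K)$ with state $x_K$, padded so that $\dim x_K\ge\dim s$. The KYP lemma gives a strict dissipation inequality with a quadratic storage in $(s,x_K)$. Setting $s=0$ and $a=0$ shows that its $x_K$-block $P_0$ is positive definite. Completing the square, write the storage as

$$|s|^2_{P_1}+|Ts-x_K|^2_{P_0}.$$

By strictness, we may perturb $T$ to have full column rank.

Put $P_2:=T^\top P_0T$ and $T^+:=P_2^{-1}T^\top P_0$. Restrict the inequality to $x_K=T\hat s$, and define $\hat s_+:=T^+x_{K+}$, where $x_{K+}=A_0T\hat s+B_0o_V$. Since $TT^+$ is a $P_0$-orthogonal projection,

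$$|s-\hat s|_{P_2}=|Ts-x_K|_{P_0},\qquad|s_+-\hat s_+|_{P_2}\le|Ts_+-x_{K+}|_{P_0}.$$

Hence (19) holds with $\hat A_K=T^\top P_0A_0T$, $\hat B_K=T^\top P_0B_0$ and $C_K=C_0T$. ∎

## REFERENCES

[1] P. Kristović, A. Jokić, M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-output data," arXiv:2605.26751.

[2] H. J. van Waarde, M. K. Camlibel, M. Mesbahi, "From noisy data to feedback controllers: non-conservative design via a matrix S-lemma," arXiv:2006.00870.

[3] H. J. van Waarde, J. Eising, M. K. Camlibel, H. L. Trentelman, "A behavioral approach to data-driven control with noisy input-output data," arXiv:2206.08408.

[4] T. R. V. Steentjes, M. Lazar, P. M. J. Van den Hof, "On data-driven control: informativity of noisy input-output data with cross-covariance bounds," arXiv:2111.14193.

[5] P. Kristović, A. Jokić, M. Lazar, "Output-feedback controller synthesis for dissipativity and $H_2$ performance of autoregressive systems from noisy input-output data," arXiv:2604.01347.

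[6] P. Kristović, A. Jokić, M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-state data," arXiv:2507.06788.

[7] T. Holicki, C. W. Scherer, "Revisiting and generalizing the dual iteration for static and robust output-feedback synthesis," arXiv:2007.00965.

[8] L. Schwenkel, J. Köhler, M. A. Müller, C. W. Scherer, F. Allgöwer, "Multi-objective robust controller synthesis with integral quadratic constraints in discrete-time," arXiv:2503.22429.

[9] A. Karimi, C. Kammer, "A data-driven approach to robust control of multivariable systems by convex optimization," arXiv:1610.08776.

[10] Y. Yamada, S. Hara, "Global optimization for $H_\infty$ control with constant diagonal scaling," *IEEE Trans. Autom. Control*, 1998.

[11] Y. Zheng, L. Furieri, M. Kamgarpour, N. Li, "Sample complexity of linear quadratic Gaussian (LQG) control for output feedback systems," arXiv:2011.09929.

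[12] A. Packard, K. Zhou, P. Pandey, J. Leonhardson, G. Balas, "Optimal, constant I/O similarity scaling for full-information and state-feedback control problems," *Syst. Control Lett.*, 1992.

[13] A. Rantzer, A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Autom. Control*, 1994.

[14] C. W. Scherer, İ. E. Köse, "Robustness with dynamic IQCs: an exact state-space characterization of nominal stability with applications to robust estimation," *Automatica*, 2008.

[15] Y. Chait, Q. Chen, C. V. Hollot, "Automatic loop-shaping of QFT controllers via linear programming," *J. Dyn. Syst. Meas. Control*, 1999.

[16] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, 1996.

[17] I. Pólik, T. Terlaky, "A survey of the S-lemma," *SIAM Review*, 2007.

[18] C. W. Scherer, C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, 2006.

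[19] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[21] C. W. Scherer, S. Weiland, *Linear Matrix Inequalities in Control*, lecture notes, Ch. 4.
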